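# A short convergence proof for a shrinking projection method for split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Gautam, Dixit, Sahu and Som proved strong convergence of a shrinking projection method in a real Hilbert space. The limit is a zero of a nonnegative lower semicontinuous function, a zero of a maximal monotone operator, and a common fixed point of finitely many quasi-nonexpansive mappings. Their theorem assumes that such a point exists, together with demiclosedness and conditions on the search directions and step sizes. We derive it from one inequality between distances, with no sufficient-decrease estimate for the function. As a result, two of their step-size assumptions can be deleted. We also show that their two companion theorems, in which the current iterate is projected instead of the initial point, are false as stated. In their place we prove strong convergence of a modified inertial method, and weak convergence of the non-inertial variant when the function is weakly lower semicontinuous.

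**Keywords** Split equality problem · Shrinking projection method · Quasi-nonexpansive mapping · Maximal monotone operator

**Mathematics Subject Classification** 47J25 · 47H05 · 47H09

## 1 Introduction

The split feasibility problem of Censor and Elfving (1994) asks for a point of a closed convex set $C$ whose image under a bounded linear operator $A$ lies in a closed convex set $Q$. Moudafi (2013) added a second operator $B$ and obtained the split equality problem

$$\text{find } x\in C \text{ and } y\in Q \text{ such that } Ax=By.$$

Vuong et al. (2015) treated it by a gradient projection method. Chang et al. (2016) replaced $C$ and $Q$ by the zero sets of maximal monotone operators. Their scheme follows the shrinking projection method of Takahashi et al. (2008), which projects the initial point onto a decreasing sequence of convex sets.

In 2020, Gautam et al. (2020) placed these problems in a common framework. Let $H$ be a real Hilbert space, $F:H\to[0,\infty)$ a lower semicontinuous function, $T:H\to2^H$ a maximal monotone operator, and $R_1,\dots,R_m:H\to H$ quasi-nonexpansive mappings. Their problem is

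$$(\mathbf P)\qquad\text{find a point of }\ \Omega:=\Big\{z\in T^{-1}(0)\cap\bigcap_{i=1}^m\operatorname{Fix}(R_i):F(z)=0\Big\}.$$

Their main theorem reads as follows. The algorithm and the assumptions (A0)–(A2) on its directions and step sizes are recalled in Sect. 3.

**Theorem 1.1** (Gautam et al. 2020, Theorem 3.1) *Suppose that $\Omega\ne\emptyset$, that each $I-R_i$ is demiclosed at zero, and that (A0)–(A2) hold. Then the sequence generated by Algorithm 3.1 converges strongly to a point of $\Omega$.*

The original proof rests on a sufficient-decrease estimate: the step along the direction $d_n$ reduces the squared distance to a solution by at least $\beta_n(2-\beta_n)F(z_n)^2/\|d_n\|^2$. From this it deduces in turn that $F(z_n)/\|d_n\|$, $\mu_nd_n$, $d_n$ and $F(z_n)$ tend to zero. The fixed point residuals and the resolvent residual are estimated separately.

We know of no other proof of Theorem 1.1, but there are general results on shrinking projections. Chancelier (2009), following Bauschke and Combettes (2001), treats coherent sequences of operators. Bauschke et al. (2012) treat one quasi-nonexpansive, fixed-point closed mapping. To use results of this kind here, one must still show that a small displacement under the whole iteration forces each constraint of (**P**) to hold in the limit.

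That is the part of the argument which we shorten. We ask only that the step along $d_n$ does not increase the distance to a solution. The first and last points of an iteration have the same limit, and one inequality forces every intermediate point to share it. All the constraints can then be read off. The sufficient-decrease estimate and the separate residual estimates disappear, and so do assumption (A2) and the upper bound in (A1).

The tools are classical. The Cauchy argument for nested projections is standard and appears, for instance, in Gautam et al. (2020) and Zhou et al. (2020). Controlling a displacement by a loss of distance is the idea behind the strongly nonexpansive mappings of Bruck and Reich (1977). Our treatment of the first step is a sequential form of a known principle: when identifying the fixed points of a composition, one factor may be merely quasi-nonexpansive (Bauschke and Combettes 2017, Chap. 4).

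Theorems 3.2 and 3.3 of Gautam et al. (2020) assert strong convergence of two variants that project the current iterate. We do not reprove these statements, because they are false. We prove modified statements instead.

Section 2 collects the elementary facts needed. Section 3 proves Theorem 1.1 in a stronger form and then treats the variants. Section 4 returns to split equality problems, and Sect. 5 contains the counterexamples.

## 2 Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\operatorname{Fix}(R)$ for the fixed point set of $R$.

**Definition 2.1** Let $R:H\to H$.

(i) $R$ is *quasi-nonexpansive* if $\operatorname{Fix}(R)\neq\emptyset$ and $\|Rx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\operatorname{Fix}(R)$.

(ii) $I-R$ is *demiclosed at zero* if $v_n\rightharpoonup v$ and $v_n-Rv_n\to0$ imply $Rv=v$.

We use two textbook facts (Bauschke and Combettes 2017).

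- For a nonempty closed convex set $C\subseteq H$, each $x\in H$ has a unique nearest point $P_Cx\in C$, and $\langle x-P_Cx,P_Cx-p\rangle\ge0$ for all $p\in C$.
- For $\lambda>0$, a monotone operator $T$ is maximal if and only if $I+\lambda T$ is onto. In that case $J_\lambda^T=(I+\lambda T)^{-1}:H\to H$ is single-valued and $1$-Lipschitz, and $\operatorname{Fix}(J^T_\lambda)=T^{-1}(0)$.

**Lemma 2.1** *Let $S=P_C$ and $p\in C$, or let $S=J_\lambda^T$ and $p\in T^{-1}(0)$. Then, for all $x\in H$,*

$$\|Sx-p\|^2+\|x-Sx\|^2\le\|x-p\|^2.$$

***Proof*** The right side minus the left side is $2\langle x-Sx,Sx-p\rangle$. For $P_C$ this is nonnegative by the first fact. For $J_\lambda^T$ it is nonnegative by monotonicity, since $x-Sx\in\lambda T(Sx)$ and $0\in Tp$. □

**Lemma 2.2** *If $t=\sum_{i=0}^m\delta_iv_i$ is a convex combination in $H$, then, for all $p\in H$,*

$$\|t-p\|^2+\sum_{i=0}^m\delta_i\|v_i-t\|^2=\sum_{i=0}^m\delta_i\|v_i-p\|^2.$$

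***Proof*** Expand $\|(v_i-t)+(t-p)\|^2$ and use $\sum_i\delta_i(v_i-t)=0$. □

## 3 Main results

Let $H,F,T,R_1,\dots,R_m$ be as in problem (**P**), and put $R_0=I$. The following is the method of Gautam et al. (2020), with a name $y_n$ given to its first intermediate point. The step size is of the type introduced by Polyak (1969).

**Algorithm 3.1** *Fix $\lambda>0$, numbers $\beta_n\in(0,2)$, and weights $\delta_{i,n}\in(0,1)$ with $\sum_{i=0}^m\delta_{i,n}=1$ and $\liminf_n\delta_{i,n}>0$ for $0\le i\le m$.*

*(1) Initialization: take $D_1=H$ and any $z_1\in H$.*

*(2) Iterative step: given $z_n$ and a search direction $d_n\in H$, set*

$$\begin{cases}
y_n=z_n-\mu_nd_n,\\
s_n=J_\lambda^Ty_n,\\
t_n=\sum_{i=0}^m\delta_{i,n}R_is_n,\\
D_{n+1}=\{z\in D_n:\|t_n-z\|\le\|z_n-z\|\},\\
z_{n+1}=P_{D_{n+1}}z_1,
\end{cases}\tag{3.1}$$

*where $\mu_n=\beta_nF(z_n)/\|d_n\|^2$ if $d_n\ne0$, and $\mu_n=0$ otherwise.*

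With $\mathcal I=\{n:d_n\ne0\}$, the assumptions of Theorem 1.1 are:

(A0) $\langle d_n,z_n-p\rangle\ge F(z_n)$ for all $n$ and all $p\in\Omega$;

(A1) there are constants $\mu,\bar\mu$ with $0<\mu\le\mu_n<\bar\mu$ for all $n\in\mathcal I$;

(A2) $\inf_{n\in\mathcal I}\beta_n(2-\beta_n)>0$.

We need only (A0) and the lower bound in (A1):

(A1′) there is $\mu>0$ with $\mu_n\ge\mu$ for all $n\in\mathcal I$.

**Proposition 3.1** *Suppose that $\Omega\neq\emptyset$ and that (A0) holds. Then Algorithm 3.1 is well defined, each $D_n$ is a closed convex set containing $\Omega$, and for all $p\in\Omega$,*

$$\|t_n-p\|^2+\sum_{i=0}^m\delta_{i,n}\|R_is_n-t_n\|^2+\|y_n-s_n\|^2\le\|z_n-p\|^2.\tag{3.2}$$

***Proof*** Suppose that $z_n$ has been defined. By Lemma 2.2 and quasi-nonexpansiveness, the first two terms of (3.2) add up to at most $\|s_n-p\|^2$. By Lemma 2.1, the whole left side is therefore at most

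$$\|y_n-p\|^2=\|z_n-p\|^2-\mu_n\big(2\langle d_n,z_n-p\rangle-\mu_n\|d_n\|^2\big).$$

Since $\mu_n\|d_n\|^2\le2F(z_n)\le2\langle d_n,z_n-p\rangle$, this proves (3.2).

The condition $\|t_n-z\|^2\le\|z_n-z\|^2$ is an affine inequality in $z$, and by (3.2) it holds on $\Omega$. By induction, $D_{n+1}$ is closed, convex and contains $\Omega$, so $z_{n+1}$ is defined. □

The next theorem contains Theorem 1.1.

**Theorem 3.1** *Suppose that $\Omega\ne\emptyset$, that each $I-R_i$ is demiclosed at zero, and that (A0) and (A1′) hold. Then the sequence $\{z_n\}$ generated by Algorithm 3.1 converges strongly to a point $z^*\in\Omega$, which is the unique point of $\Omega$ nearest to $z_1$.*

***Proof*** Fix $p\in\Omega$.

**Step 1**: *$\{z_n\}$ and $\{t_n\}$ have a common limit.*
Since $z_n=P_{D_n}z_1$, Lemma 2.1 gives

$$\|z-z_n\|^2\le\|z-z_1\|^2-\|z_n-z_1\|^2\qquad(z\in D_n).\tag{3.3}$$

Taking $z=p$ shows that $\{\|z_n-z_1\|\}$ is bounded. Taking $z=z_k$ with $k\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{z_n\}$ is Cauchy. The limit $z^*$ lies in every $D_n$, so $\|t_n-z^*\|\le\|z_n-z^*\|\to0$.

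**Step 2**: *$z^*\in\Omega$.*
By Step 1, $\|z_n-p\|^2-\|t_n-p\|^2\to0$. Since $\liminf_n\delta_{i,n}>0$, inequality (3.2) gives $R_is_n\to z^*$ for $0\le i\le m$, and also $y_n-s_n\to0$. The case $i=0$ says that $s_n\to z^*$, so $y_n\to z^*$ as well.

Demiclosedness now gives $R_iz^*=z^*$. Passing to the limit in $s_n=J_\lambda^Ty_n$ gives $z^*\in T^{-1}(0)$. Finally, $\mu\|d_n\|\le\|z_n-y_n\|\to0$, so lower semicontinuity and (A0) give

$$0\le F(z^*)\le\liminf_nF(z_n)\le\lim_n\langle d_n,z_n-p\rangle=0.$$

Thus $z^*\in\Omega$. Letting $n\to\infty$ in (3.3) with $z=p$ shows that $\|z^*-z_1\|<\|p-z_1\|$ unless $p=z^*$. □

This completes the proof of the main theorem. We turn to the two variants. Inertia does no harm if the initial point is still projected and the direction is taken at the extrapolated point. Zhou et al. (2020) use this arrangement, with bounded inertial parameters, for split common fixed point problems.

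**Theorem 3.2** *Let $z_0\in H$, let $\{\alpha_n\}$ be a bounded real sequence, and put $w_n=z_n+\alpha_n(z_n-z_{n-1})$. Replace $z_n$ by $w_n$ in (A0) and in the definitions of $y_n$, $\mu_n$ and $D_{n+1}$, keeping $z_{n+1}=P_{D_{n+1}}z_1$. With these changes, Theorem 3.1 remains true.*

***Proof*** Proposition 3.1 holds, with the same proof, with $w_n$ on the right of (3.2). Inequality (3.3) is unchanged, so $z_n\to z^*\in\bigcap_nD_n$. Hence $w_n\to z^*$ and $\|t_n-z^*\|\le\|w_n-z^*\|\to0$. Step 2, with $w_n$ in place of $z_n$, gives $z^*\in\Omega$, and (3.3) again identifies it as the nearest point. □

If the current iterate is projected, we obtain weak convergence. Example 5.2 shows that strong convergence can fail.

**Theorem 3.3** *Replace the last line of (3.1) by $z_{n+1}=P_{D_{n+1}}z_n$. Assume the hypotheses of Theorem 3.1, and assume that $F$ is weakly sequentially lower semicontinuous. Then $\{z_n\}$ converges weakly to a point of $\Omega$. If $\dim H<\infty$, the extra assumption is automatic and the convergence is strong.*

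***Proof*** Proposition 3.1 is unaffected. For $q\in D:=\bigcap_nD_n\supseteq\Omega$, Lemma 2.1 gives

$$\|z_{n+1}-q\|^2+\|z_n-z_{n+1}\|^2\le\|z_n-q\|^2.$$

So $\{\|z_n-q\|\}$ converges, $\{z_n\}$ is bounded, and $z_n-z_{n+1}\to0$. We now use the argument of Opial (1967). Each $D_n$ is weakly closed, so any two weak cluster points $q,q'$ lie in $D$. Then $\langle z_n,q-q'\rangle$ converges, which forces $\|q-q'\|^2=0$. Hence $z_n\rightharpoonup z^*$ for some $z^*$.

Since $z_{n+1}\in D_{n+1}$, we have $\|t_n-z_n\|\le2\|z_n-z_{n+1}\|\to0$. By (3.2), the differences $R_is_n-z_n$ $(0\le i\le m)$ and $y_n-z_n$ tend to zero. Thus $s_n\rightharpoonup z^*$, $s_n-R_is_n\to0$ and $d_n\to0$. As in Step 2, $R_iz^*=z^*$ and $F(z^*)=0$.

For $v\in Tx$, monotonicity gives $\langle s_n-x,\lambda^{-1}(y_n-s_n)-v\rangle\ge0$. In the limit, $\langle z^*-x,-v\rangle\ge0$. Maximality yields $0\in Tz^*$. □

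## 4 Application to split equality problems

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. Let $T_1$ and $T_2$ be maximal monotone on $H_1$ and $H_2$. For $1\le i\le m$, let $M_i:H_1\to H_1$ and $N_i:H_2\to H_2$ be quasi-nonexpansive, with $I-M_i$ and $I-N_i$ demiclosed at zero. Consider the problem of finding

$$x\in T_1^{-1}(0)\cap\bigcap_{i=1}^m\operatorname{Fix}(M_i),\quad y\in T_2^{-1}(0)\cap\bigcap_{i=1}^m\operatorname{Fix}(N_i)\quad\text{with } Ax=By.\tag{4.1}$$

As in Gautam et al. (2020), this is problem (**P**) on $H=H_1\times H_2$. Put $G(x,y)=Ax-By$ and

$$T(x,y)=T_1x\times T_2y,\qquad R_i(x,y)=(M_ix,N_iy),\qquad F(z)=\tfrac12\|Gz\|^2.$$

**Theorem 4.1** *Suppose that (4.1) has a solution and that $\inf_n\beta_n>0$. Then Algorithm 3.1, run in $H_1\times H_2$ with $d_n=G^*Gz_n$, converges strongly to the solution of (4.1) nearest to $z_1$.*

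***Proof*** Monotonicity of $T$, surjectivity of $I+\lambda T$, and the hypotheses on $R_i$ all hold coordinatewise. The function $F$ is continuous. For $p\in\Omega$ we have $Gp=0$, so $\langle d_n,z_n-p\rangle=2F(z_n)$, which gives (A0). If $d_n\ne0$, then $\mu_n\ge\beta_n/(2\|G\|^2)$, which gives (A1′). Theorem 3.1 applies. □

## 5 Counterexamples

Theorem 3.3 of Gautam et al. (2020) asserts that Theorem 1.1 remains true with the update $z_{n+1}=P_{D_{n+1}}z_n$. Their Theorem 3.2 asserts the same when, in addition, $w_n=z_n+\alpha_n(z_n-z_{n-1})$ replaces $z_n$ in $y_n$ and $D_{n+1}$, but not in $\mu_n$ or (A0). There $0\le\alpha_n\le\alpha<1$ and $\sum_n\alpha_n\|z_n-z_{n-1}\|<\infty$. The published argument uses (3.3), which is not available for this update.

### 5.1 Examples on the real line

***Example 5.1*** Take $H=\mathbb R$, $T=0$, $m=1$, $R_1=I$, $\delta_{i,n}=1/2$, $F(z)=z^2$ and $d_n=2z_n$. Then $\Omega=\{0\}$, (A0) holds, and $\mu_n=\beta_n/4$ for $n\in\mathcal I$.

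(i) *Assumption (A1′) cannot be omitted from Theorem 3.1.* With $z_1=1$ and $\beta_n=2^{-n}$, Algorithm 3.1 gives $z_{n+1}=(1-\beta_n/4)z_n$. The limit is positive.

(ii) *The inertial method of Gautam et al. can break down.* Take $\beta_n=1$, so that (A1) and (A2) hold. Let $z_0=3$, $z_1=1$, $\alpha_1=1/2$, and $\alpha_n=0$ for $n\ge2$. Then $w_1=0$, $t_1=-1/2$ and $D_2=(-\infty,-1/4]$. Next, $w_2=z_2=-1/4$ and $t_2=-1/8$. Hence $D_3=D_2\cap[-3/16,\infty)=\emptyset$.

### 5.2 Failure of strong convergence when the current iterate is projected

The Gaussian curve below, and the idea of sampling it on a harmonic mesh with decreasing norms, are due to Bauschke and Tung (2026). We change the rate of decrease and fit the sequence to the present algorithm.

***Example 5.2*** In $H=L^2(\mathbb R)$, let $u(a)$ be the function $\xi\mapsto\pi^{-1/4}e^{-(\xi-2a)^2/2}$. Then $\langle u(a),u(b)\rangle=e^{-(a-b)^2}$, and $u(a)\rightharpoonup0$ as $a\to\infty$. Put $a_1=0$, $r_1=1$ and

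$$q_n=e^{-1/n^2},\quad a_{n+1}=a_n+\tfrac1n,\quad r_{n+1}=q_n^2r_n,\quad x_n=r_nu(a_n),\quad e_n=x_n-x_{n+1}.$$

The norms $r_n$ decrease strictly to $e^{-\pi^2/3}>0$, while $x_n\rightharpoonup0$. So $\{x_n\}$ has no strong limit.

For $k\ge n+1$ and $b=a_k-a_{n+1}\ge0$,

$$\langle e_n,x_k\rangle=r_nr_ke^{-b^2}\big(q_ne^{-2b/n}-q_n^2\big)\le r_nr_{n+1}(q_n-q_n^2)=\langle e_n,x_{n+1}\rangle.\tag{5.1}$$

Also $\langle e_n,x_n\rangle=r_n^2(1-q_n^3)$, and therefore

$$\theta_n:=\frac{\|e_n\|^2}{\langle e_n,x_n\rangle}=1-\frac{q_n^3}{1+q_n+q_n^2}\in(0,1),\qquad\theta_n\to\frac23.$$

Define $R_1x_n=x_n-2e_n/\theta_n$, and $R_1x=0$ for every other $x\in H$. Then $\|R_1x_n\|=\|x_n\|$ and $\operatorname{Fix}(R_1)=\{0\}$, so $R_1$ is quasi-nonexpansive.

To check demiclosedness, let $v_j\rightharpoonup v$ and $v_j-R_1v_j\to0$. If infinitely many $v_j$ lie outside $\{x_n\}$, those terms tend to $0$, so $v=0$. Otherwise $v_j=x_{n_j}$ for large $j$. Since no $x_n$ is fixed, $n_j\to\infty$, and again $v=0$.

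Now take $m=1$, $T=0$, $F=0$, $d_n=0$, $\beta_n=1$, $\delta_{1,n}=\theta_n$ and $\delta_{0,n}=1-\theta_n$. Zero directions are allowed by Gautam et al. (2020, Remark 3.2). We have $\Omega=\{0\}$ and (A0), while (A1) and (A2) impose nothing because $\mathcal I=\emptyset$.

Start from $z_1=x_1$ and use $z_{n+1}=P_{D_{n+1}}z_n$. If $z_j=x_j$ for all $j\le n$, then $t_j=x_j-2e_j$, and so

$$D_{n+1}=\bigcap_{j=1}^n\{z:\langle e_j,z-x_{j+1}\rangle\le0\}.$$

The point $x_{n+1}$ is the projection of $x_n$ onto the last of these half-spaces, and by (5.1) it lies in all of them. Hence $z_{n+1}=x_{n+1}$.

Thus $z_n=x_n$ for all $n$, and the iterates do not converge strongly. This disproves Theorem 3.3 of Gautam et al. (2020) and, with $\alpha_n=0$, their Theorem 3.2.

## 6 Conclusion

Theorem 1.1 follows from inequality (3.2) and the Cauchy property of nested projections. The step along $d_n$ only has to avoid increasing distances to solutions, which is why (A2) and the upper bound on $\mu_n$ are unnecessary. The lower bound on $\mu_n$ cannot simply be omitted. In infinite dimensions, projecting the current iterate in place of the initial point can destroy strong convergence.
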